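# One Translation Suffices: A Short Privacy Proof for the Double Sparse Vector Technique

Claude

*Autonomous unpublished manuscript*

***Abstract*—MBeacon, a search service for DNA methylation data, protects its patients with the double sparse vector technique (SVT²). Its designers, Hagestedt et al., proved that SVT² is $2(\epsilon_1+\epsilon_2)$-differentially private when the counts it compares have sensitivity $\Delta$. We give a short, self-contained proof of this theorem, with the same constant, for any finite sequence of possibly adaptive queries.**

**The proof is a randomness alignment that consists of one translation of the noise vector. The test in SVT² is monotone in its four comparisons, so no probability needs to be conditioned or factored. If the prior is the same for neighboring databases, as it is in MBeacon, a variant of the translation improves the bound to $2\epsilon_1+\frac32\epsilon_2$.**

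## I. Introduction

A Beacon tells a researcher whether a biomedical database holds a record with a given feature. Even these one-bit replies can reveal who is in the database [2]. Hagestedt et al. [1] demonstrated this for DNA methylation data and designed MBeacon to counter it.

MBeacon rests on SVT², a relative of the sparse vector technique (SVT) [4], [5], [6]. For each query, SVT² tests noisily whether the count in the database and the count predicted by a prior lie on the same side of a threshold. It stops after $c$ disagreements. The main theorem of [1] bounds the privacy loss by $2(\epsilon_1+\epsilon_2)$, however many agreements are reported.

The only proof of this theorem that we know of is the one in [1, Section XII-A]. It conditions on the threshold noise and derives three inequalities: one for the agreements, one for the disagreements, and one for the thresholds. The second is laborious. It factors a probability over the queries, negates the test, factors again over two noise variables, rewrites the disjunctions with a minimum and a maximum, and proves two tail estimates.

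### A. Contributions

**A Short Proof.** We replace this analysis with one set inclusion and one use of the triangle inequality (Theorem 1). No privacy result is used as a black box.

Shifting the noise is a standard method, and the shifts $\Delta$ and $2\Delta$ that we use are already present in [1], [6], [7], [8]. Our contribution is to observe that one simultaneous shift moves all four comparisons of the test in the same direction. The Boolean structure of the test, which causes most of the work in [1], then matters only through its monotonicity.

**A Smaller Constant.** When the prior is fixed, the same argument with a shorter translation gives $2\epsilon_1+\frac32\epsilon_2$ (Theorem 3). The proof of the main theorem does not depend on this refinement.

### B. Organization

Section II recalls the setting and the mechanism. Section III contains the proofs. Section IV compares them with earlier work, and Section V concludes.

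## II. Background

### A. Differential Privacy

An input $\mathbb I$ assigns two real numbers to each query $q_i$: a count $\alpha_i$ taken from the database and a count $\beta_i$ taken from the prior. We mark the values on a neighboring input $\mathbb I^*$ with a star. As in [1], *sensitivity* $\Delta$ means that for all neighbors and all queries,

$$|\alpha_i-\alpha_i^*|\le\Delta\qquad\text{and}\qquad|\beta_i-\beta_i^*|\le\Delta .$$

We call the prior *fixed* if $\beta_i=\beta_i^*$ always holds.

An analyst asks finitely many queries and may choose each one after seeing the earlier answers. A mechanism $\mathcal M$ is $\epsilon$-differentially private [3] if

$$\Pr[\mathcal M(\mathbb I)=R]\le e^{\epsilon}\Pr[\mathcal M(\mathbb I^*)=R]$$

for every analyst, all neighbors $\mathbb I,\mathbb I^*$, and every answer sequence $R$. The bound for sets of outputs follows by summing. We may assume that the analyst is deterministic, since we can fix her coins and average over them afterwards.

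### B. SVT²

The parameters are a threshold $T$, positive reals $\epsilon_1,\epsilon_2,\Delta$, and a positive integer $c$. The distribution $\mathrm{Lap}(b)$ has density proportional to $e^{-|x|/b}$, and all draws are independent. We study the corrected mechanism of [1], which draws its threshold noise only once.

> **Algorithm 1** ($\mathcal A$, from [1]).
>
> 1. Draw $z_1,z_2$ from $\mathrm{Lap}(\Delta/\epsilon_1)$.
> 2. On query $q_i$, draw $y_i,y_i'$ from $\mathrm{Lap}(2c\Delta/\epsilon_2)$. Answer $r_i=\bot$ if
> $$(\alpha_i+y_i<T+z_1\ \wedge\ \beta_i+y_i<T+z_1)\ \vee\ (\alpha_i+y_i'\ge T+z_2\ \wedge\ \beta_i+y_i'\ge T+z_2),\tag{1}$$
> and answer $r_i=\top$ otherwise.
> 3. Stop after the $c$-th answer $\top$.

> **Algorithm 2** ($\mathcal B$, from [1]). Run $\mathcal A$. On query $q_i$, report the truth value of $\beta_i\ge T$ if $r_i=\bot$, and its negation if $r_i=\top$.

## III. Differential Privacy Proof

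### A. Intuition

Passing to a neighbor disturbs each comparison in (1) by at most $\Delta$. Moving the two thresholds by $\Delta$, in opposite directions, makes every comparison easier to satisfy and so preserves all answers $\bot$ at once. This move works against the answers $\top$. There are at most $c$ of those, so we can afford to repair each one by moving its own noise by $2\Delta$.

### B. The Main Theorem

**Theorem 1** (Hagestedt et al. [1]). *For queries of sensitivity $\Delta$, possibly chosen adaptively, $\mathcal A$ satisfies $2(\epsilon_1+\epsilon_2)$-differential privacy.*

*Proof.* Fix neighbors $\mathbb I,\mathbb I^*$ and a possible output $R=\langle r_1,\dots,r_\ell\rangle$. Earlier answers determine the next query and whether the run stops, so $R$ fixes $q_1,\dots,q_\ell$. Write $w=(z_1,z_2,y_1,y_1',\dots,y_\ell,y_\ell')$ for the noise. The output on $\mathbb I$ is $R$ exactly when $w$ lies in the set $E$ on which (1) yields $r_i$ for every $i\le\ell$. Define $E^*$ likewise for $\mathbb I^*$.

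Let $s$ be the constant vector that adds

$$(\Delta,-\Delta)\ \text{ to }(z_1,z_2),\qquad(2\Delta,-2\Delta)\ \text{ to }(y_i,y_i')\ \text{ for each } i \text{ with } r_i=\top,$$

and is zero elsewhere.

*The translation preserves the output.* The four comparisons in (1) have the slacks

$$T+z_1-\alpha_i-y_i,\qquad T+z_1-\beta_i-y_i,\qquad \alpha_i+y_i'-T-z_2,\qquad \beta_i+y_i'-T-z_2 .$$

Since (1) joins them only by $\wedge$ and $\vee$, it stays true if no slack falls and stays false if no slack rises. Adding $s$ raises all four slacks by $\Delta$ when $r_i=\bot$ and lowers all four by $\Delta$ when $r_i=\top$. Replacing $\mathbb I$ by $\mathbb I^*$ moves each slack by at most $\Delta$, which cannot reverse that change. Hence $E+s\subseteq E^*$.

*The translation is short.* The density $p(w)$ of the noise is proportional to $e^{-\|w\|}$, where

$$\|w\|=\frac{\epsilon_1}{\Delta}\big(|z_1|+|z_2|\big)+\frac{\epsilon_2}{2c\Delta}\sum_{i\le\ell}\big(|y_i|+|y_i'|\big).$$

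As $R$ has at most $c$ entries $\top$, we have $\|s\|\le2\epsilon_1+2\epsilon_2$. The triangle inequality gives $p(w)\le e^{\|s\|}p(w+s)$, and therefore

$$\Pr[E]\le e^{\|s\|}\int_E p(w+s)\,dw=e^{\|s\|}\Pr[E+s]\le e^{\|s\|}\Pr[E^*].\qquad\blacksquare\tag{2}$$

### C. Consequences

The guarantee passes to the Beacon's replies under the assumption made for this step in [1], namely that the prior is fixed.

**Theorem 2** (Hagestedt et al. [1]). *For queries of sensitivity $\Delta$ and a fixed prior, $\mathcal B$ satisfies $2(\epsilon_1+\epsilon_2)$-differential privacy.*

*Proof.* Given $q_i$, the reply of $\mathcal B$ and the answer $r_i$ determine each other, by the same rule on both inputs. Thus $\mathcal B$ only relabels the answers of $\mathcal A$, and Theorem 1 applies. ∎

A fixed prior also allows a shorter translation. We borrow the idea of shifting the noise just far enough to keep a gap unchanged [9], [10].

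**Theorem 3.** *For queries of sensitivity $\Delta$ and a fixed prior, both $\mathcal A$ and $\mathcal B$ satisfy $(2\epsilon_1+\frac32\epsilon_2)$-differential privacy.*

*Proof.* Fix $\mathbb I,\mathbb I^*,R$ as in the proof of Theorem 1. Put $M_i=\max(\alpha_i,\beta_i)$ and $m_i=\min(\alpha_i,\beta_i)$, both of which have sensitivity $\Delta$. Test (1) is equivalent to

$$T+z_1-M_i-y_i>0\quad\vee\quad m_i+y_i'-T-z_2\ge0 .\tag{3}$$

Change $s$ only at the indices with $r_i=\top$, where it now adds $(a_i,-b_i)$ to $(y_i,y_i')$, with

$$a_i=\Delta+M_i-M_i^*\ge0,\qquad b_i=\Delta+m_i^*-m_i\ge0 .$$

At these indices, both expressions in (3) take the same values on $(\mathbb I^*,w+s)$ as on $(\mathbb I,w)$. The indices with $r_i=\bot$ behave as before, so again $E+s\subseteq E^*$. Because $\beta_i^*=\beta_i$,

$$a_i+b_i=2\Delta+|\alpha_i-\beta_i|-|\alpha_i^*-\beta_i|\le3\Delta .$$

Hence $\|s\|\le2\epsilon_1+\frac32\epsilon_2$, and (2) proves the claim for $\mathcal A$. The relabeling in the proof of Theorem 2 carries it over to $\mathcal B$. ∎

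**Effect on the Parameters.** The experiments in [1] use $\epsilon_2=(2c)^{2/3}\epsilon_1$ and $c=630{,}000$, so $\epsilon_2>10^4\epsilon_1$. For these values and a fixed prior, Theorem 3 lowers the guaranteed privacy loss by almost a quarter, with no change to the mechanism.

## IV. Related Work

**Proofs for SVT.** The sparse vector technique goes back to Dwork et al. [4], and Dwork and Roth [5] give a textbook analysis. Lyu et al. [6] condition on the threshold noise and bound the two kinds of answers separately. The proof for SVT² in [1] follows the same plan.

Our vector $s$ collects the shifts that appear separately in Inequalities (22) to (26) of [1], including their opposite signs for the two thresholds. Applying them together removes the conditioning, both factorizations, the negated test, and the tail estimates.

**Randomness Alignment.** Barthe et al. [7] prove SVT private with couplings, one output at a time. Zhang and Kifer [8] describe the corresponding map on the noise for sensitivity 1: add 1 to the threshold noise and 2 to the noise of each query answered $\top$. This is the closest antecedent of our proof, which reduces to theirs when the test is a single comparison. Ding et al. [10] give a general template for such arguments, based on a lemma with five hypotheses.

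These works do not treat SVT². We use their method but need neither a program logic nor a general alignment lemma, because for a fixed output our map is a translation and (2) is immediate.

**Several Thresholds.** Bun et al. [11] perturb two thresholds in opposite directions with one noise variable. They obtain approximate differential privacy, provided the thresholds are far enough apart. Henzinger et al. [12] test whether any of several queries crosses its threshold, using the same noise for all of them. Dhulipala et al. [13] give a multidimensional mechanism that answers each coordinate separately. SVT² differs from these in combining comparisons against two independently perturbed thresholds into a single answer.

## V. Conclusion

The privacy of SVT² follows from two facts: one translation of the noise preserves a given output, and that translation has norm at most $2(\epsilon_1+\epsilon_2)$. With a fixed prior, a translation of norm at most $2\epsilon_1+\frac32\epsilon_2$ suffices. The proof of Theorem 1 uses nothing about the shape of the test except monotonicity, so it also covers any other combination of the same four comparisons by $\wedge$ and $\vee$.
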